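\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Cancellation in Error Bounds for the Frequency Response\\ of Contractive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Margaliot and Coogan bounded the distance between the periodic trajectory of a
contractive system and an approximating curve by a weighted integral of the norm
of the residual. Such a bound ignores cancellations in an oscillating residual.
We ask when cancellations can be exploited if only the contraction rate and the
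amplitudes of the excitation and the residual are known. For systems that are
contractive on all of $\R^n$, $n\ge2$, this is possible if and only if the norm is
smooth and no Euclidean plane is the range of a norm-one projection. For these
norms we improve the known bound on the maximal error by a factor that is governed
by the modulus of smoothness. The resulting dependence on the integrated residual
is optimal up to an arbitrarily small loss in the exponent. The constant is
independent of the system, but is not explicit. If the norm is also strictly
convex, as is $\ell_p$ with $1<p<\infty$, $p\neq2$, then the improvement holds on
every closed and convex state-space. For the $\ell_1$ and $\ell_\infty$ norms, a
bound on the diagonal of the Jacobian gives an explicit two-sided estimate that is
never worse than the known one. We also find, for every norm and up to constants
depending only on it, the largest gain that a globally contractive system with
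rate $\eta$ can have at a frequency $\omega\geq\eta$.
\end{abstract}

\section{Introduction}

In a \emph{contractive} system $\dot x=f(t,x)$, the distance between two solutions,
measured in a suitable norm, decays at an exponential rate
$\eta>0$~\cite{LS,AS}. When $f$ is periodic in time, all solutions are attracted to
one periodic trajectory $\gamma$~\cite{RBS}. This entrainment property makes it
possible to speak of the frequency response of a nonlinear system~\cite{PWN}.
A formula for $\gamma$ is rarely available, so one replaces it by a known periodic
curve $\kappa$, such as an equilibrium or the response of an LTI system.

Margaliot and Coogan~\cite[Theorem~2]{MC} estimated the resulting error in terms of
the \emph{residual} $r(t):=f(t,\kappa(t))-\dot\kappa(t)$. Their bound, which builds
on~\cite{DH}, can be written as
\begin{equation}\label{eq:old}
 |\gamma(t)-\kappa(t)|\le\int_0^\infty e^{-\eta s}|r(t-s)|\diff s .
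\end{equation}
It involves no Lipschitz constant, and they showed that it is tight for a scalar
system whose residual does not change sign. For an oscillating residual it can be
very conservative. If $r(t)=v\cos(\omega t)$, then the right-hand side has time
average $2|v|/(\pi\eta)$, however large $\omega$ is. One would like to move the
norm outside the integral.

Several methods take oscillation into account at the price of more information on
the system. The constants in classical averaging depend on a Lipschitz
constant~\cite{SVM}. The period-aware gain of Ponomarev, Gr\"oll and
Hagenmeyer~\cite{PGH} uses a linearization and quadratic bounds on the nonlinear
terms, and the nonlinear Bode diagrams in~\cite{KTD} use integral quadratic
constraints. A bound that is linear in the integral of a perturbation holds for
certain piecewise constant systems, with a system-dependent constant~\cite{STG},
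but not for general non-expansive systems~\cite{SG}. For a fixed accretive
operator, smoothness of the norm is known to matter when the forcing converges only
weakly~\cite{Bothe}. None of these works gives a bound that is uniform over all
systems with a given contraction rate, as~\eqref{eq:old} is.

In this paper we show that the existence of such a bound is decided by the geometry
of the norm. Let $n\ge 2$, let $b$ bound both the residual and the time-varying part
of $f$, and put
\[
 \nu:=\frac{\eta}{b}\max_t\Big|\int_0^\infty e^{-\eta s}r(t-s)\diff s\Big|\le 1 .
\]
From~\eqref{eq:old} one gets $|\gamma-\kappa|\le b/\eta$. For the $\ell_p$ norm with
$1<p<\infty$, $p\ne2$, and under the hypotheses of~\cite{MC}, our main result gives
\[
 |\gamma(t)-\kappa(t)|\le C(n,p,\theta)\,\frac b\eta\,\nu^{\theta}
 \qquad\text{for every }0<\theta<1-\frac1{\min\{p,2\}},
\]
and no exponent above this threshold is possible. For $p=1,2,\infty$ the error can
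remain of order $b/\eta$ as $\nu\to0$. More generally, for systems on all of $\R^n$
we prove that there are exactly two obstructions: a corner of the unit ball, which
permits rectification, and a Euclidean plane that is the range of a norm-one
projection, which permits resonance. We also give explicit two-sided bounds in terms
of a bound on the Jacobian, and we determine the order of the worst-case gain of a
globally contractive system. The latter is a uniform counterpart of the low-pass
property in~\cite[Theorem~5]{MC}.

The condition on Euclidean planes was introduced by Lyubich~\cite{Ly} for linear
maps. Lemmens and van Gaans~\cite{LG09}, using work of Edelstein~\cite{Ed}, applied
it to the iterates of a non-expansive map in a strictly convex norm. Duvall and
Sontag~\cite{DS} described the limit sets of non-expansive flows in strictly convex
norms. These are asymptotic results on a single unforced system. We need an estimate
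for forced systems that is uniform in the vector field, and we use some of their
ideas to obtain it.

Section~\ref{sec:pre} collects the assumptions and some facts on norms.
Section~\ref{sec:bounds} proves the error bounds and shows to what extent they are
optimal. Section~\ref{sec:approx} applies them to averaging and to linearization,
and Section~\ref{sec:lpf} treats the worst-case frequency response. We close with
some open questions.

\section{Preliminaries}\label{sec:pre}

Fix a norm $|\cdot|$ on $\R^n$, $n\ge2$. We denote the dual norm by $|\cdot|_*$, the
induced matrix norm by $\|\cdot\|$, and the matrix measure by
$\mu(A):=\lim_{\eps\downarrow0}(\|I+\eps A\|-1)/\eps$. For a bounded continuous
function $v$ of time and $\lambda>0$, let
\[
 \|v\|_\infty:=\sup_t|v(t)|,\qquad \osc v:=\sup_{t,s}|v(t)-v(s)|,\qquad
 (G_\lambda v)(t):=\int_0^\infty e^{-\lambda s}v(t-s)\diff s .
\]
Thus $G_\lambda v$ is the bounded solution of $\dot w=-\lambda w+v$. The time average
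of a periodic or almost periodic function $v$ is denoted by $\M v$.

Throughout, we consider a system
\begin{equation}\label{eq:sys}
 \dot x=f(t,x)
\end{equation}
with a closed, convex and forward invariant state-space $\Omega\subseteq\R^n$. We
assume that $f$ is $T$-periodic in $t$, that $f$ and $J:=\partial f/\partial x$ are
continuous for $x$ in a neighborhood of $\Omega$, and that
$\mu(J(t,x))\le-\eta<0$ on $\R\times\Omega$. The period map is a strict contraction of
$\Omega$, so~\eqref{eq:sys} has a unique $T$-periodic trajectory $\gamma$ in $\Omega$.
Let $\kappa:\R\to\Omega$ be any $T$-periodic $C^1$ curve, and set
\[
 r(t):=f(t,\kappa(t))-\dot\kappa(t),\qquad d(t):=\gamma(t)-\kappa(t).
\]
If $\kappa$ solves an approximating system $\dot y=g(t,y)$, then $r$ is the difference
$f-g$ along $\kappa$. The error satisfies
\begin{equation}\label{eq:err}
 \dot d=M(t)d+r,\qquad M(t):=\int_0^1J(t,\kappa(t)+s d(t))\diff s,\qquad \mu(M(t))\le-\eta .
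\end{equation}
Every solution of $\dot z=M(t)z+v$ obeys $D^+|z|\le\mu(M)|z|+|v|$, where $D^+$ is the
right derivative~\cite{DH}. Integrating from $-\infty$ gives the following result.

\begin{Theorem}[{\cite[Theorem 2]{MC}}]\label{thm:old}
For all $t$, we have $|d(t)|\le (G_\eta|r|)(t)\le\|r\|_\infty/\eta$.
\end{Theorem}

In~\cite{MC} the set $\Omega$ is compact, but the argument does not use this.

Let $\bar f(x):=\frac1T\int_0^Tf(t,x)\diff t$. Its Jacobian has matrix measure at most
$-\eta$ on $\Omega$. The tangent cones of $\Omega$ are closed and convex, so by
Nagumo's theorem $\Omega$ is also invariant for $\dot x=\bar f(x)$. Hence $\bar f$ has a
unique equilibrium $e\in\Omega$.

We need two geometric notions. The norm is \emph{smooth} if it is differentiable away
from the origin. Its \emph{modulus of smoothness} is
\[
 \rho(s):=\max\Big\{\tfrac12\big(|p+sv|+|p-sv|\big)-1:\ |p|=|v|=1\Big\},\qquad s\ge0 .
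\]
The following facts are standard~\cite[Section~1.e]{LT}. The function $\rho$ is convex
and $\sqrt{1+s^2}-1\le\rho(s)\le s$. The ratio $\sigma(s):=\rho(s)/s$ is
non-decreasing, and in finite dimensions $\sigma(0+)=0$ if and only if the norm is
smooth. In particular, $\rho^{-1}$ is increasing and concave, and
$\rho^{-1}(\eps)\le1+\eps$. Define
\[
 \Psi(\eps):=\frac{\eps}{\rho^{-1}(\eps)}=\sigma(\rho^{-1}(\eps)),\qquad\eps>0 .
\]
Then $\Psi$ is non-decreasing, $\Psi(0+)=0$ exactly for smooth norms, and
\begin{equation}\label{eq:psi}
 \frac{\eps}{1+\eps}\le\Psi(\eps)\le1,\qquad \Psi(a\eps)\le a\Psi(\eps)\quad\text{for }a\ge1 .
\end{equation}
For $\ell_p$ with $1<p<\infty$, put $q:=\min\{p,2\}$. Then $\rho(s)$ is of order $s^q$
and $\Psi(\eps)$ is of order $\eps^{1-1/q}$ near zero.

For a smooth norm, let $j(x)$ be its gradient at $x\ne0$. The map $j$ is continuous and
constant along rays, with $|j(x)|_*=1$, $\langle j(x),x\rangle=|x|$ and
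$\langle j(x),Ax\rangle\le\mu(A)|x|$. We will use the well-known estimate
\begin{equation}\label{eq:j}
 |j(y)-j(x)|_*\le4\sigma(2\Delta/|x|)\qquad\text{if } x,y\neq0,\ \Delta>0,\ |y-x|\le\Delta .
\end{equation}
To verify it, note that the definition of $\rho$ and
$|x-z|\ge|x|-\langle j(x),z\rangle$ give
$|x+z|\le\langle j(x),x+z\rangle+2|x|\rho(|z|/|x|)$. So for every unit vector $v$,
\[
 \Delta\langle j(y),v\rangle\le|y+\Delta v|-|y|\le\Delta\langle j(x),v\rangle+2|x|\rho(2\Delta/|x|).
\]

We call the norm \emph{resonant} if some real matrix $B$ with $\|B\|\le1$ has an
eigenvalue of modulus one that is not a root of unity, and \emph{non-resonant}
otherwise. By Lyubich's theorem~\cite{Ly} (see also~\cite{LG09}), a norm is resonant if
and only if there is a linear projection of norm one onto a plane on which the norm
comes from an inner product. The $\ell_2$ norm is resonant, and all the other $\ell_p$
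norms, $1\le p\le\infty$, are non-resonant~\cite{LG03}. Replacing $|x|$ by $|Dx|$, with
$D$ invertible, changes neither this property nor $\rho$.

\section{Bounds that account for cancellation in the residual}\label{sec:bounds}

\subsection{Bounds without a Lipschitz constant}

Let $b>0$ be such that
\begin{equation}\label{eq:b}
 |f(t,x)-\bar f(x)|\le b\quad\text{and}\quad|r(t)|\le b\qquad\text{for all }t\in\R,\ x\in\Omega .
\end{equation}
Such a number exists whenever $\Omega$ is compact or the excitation is additive. Our
main result uses the following condition.
\begin{itemize}
\item[(N)] The norm is smooth and non-resonant. In addition, either the norm is strictly
convex or $\Omega=\R^n$.
\end{itemize}

\begin{Theorem}\label{thm:main}
Suppose that {\rm(N)} and~\eqref{eq:b} hold, and let $\alpha\in(0,1)$. Let
$0<N\le E\le b/\eta$ be numbers such that
\begin{equation}\label{eq:NE}
 \|G_\eta r\|_\infty\le N,\qquad \big\|G_\eta|r|\big\|_\infty\le E .
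\end{equation}
Then
\begin{equation}\label{eq:main}
 \|\gamma-\kappa\|_\infty\le E\,\min\Big\{1,\ C\,\Psi\Big(\frac{b}{\eta E}\Big(\frac NE\Big)^{\alpha}\Big)\Big\},
\end{equation}
where $C$ depends only on the norm and on $\alpha$. In particular,
$\|\gamma-\kappa\|_\infty\le C\frac b\eta\Psi\big((\eta N/b)^\alpha\big)$.
\end{Theorem}

Here $E$ is the bound provided by Theorem~\ref{thm:old}, and $N/E$ measures how much of
the residual survives when the norm is taken after the integration. The proof has two
parts. The first shows that cancellation helps as long as the error does not change too
quickly.

\begin{Lemma}\label{lem:cancel}
Suppose that the norm is smooth, and that $N,E>0$ satisfy~\eqref{eq:NE}. Let $\Delta>0$
be such that $|d(t)-d(s)|\le\Delta$ whenever $\eta|t-s|\le N/E$. Then
\[
 \|d\|_\infty\le4N+16E\,\Psi(\Delta/E).
\]
\end{Lemma}

\begin{proof}
We may assume that $D:=\|d\|_\infty=|d(0)|>0$. Let $\tau$ be the first $s>0$ with
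$|d(-s)|=D/2$, and let $\tau:=\infty$ if there is none. On $(-\tau,0]$,
equation~\eqref{eq:err} gives
$\frac{\mathrm d}{\mathrm dt}|d|\le-\eta|d|+\langle j(d),r\rangle$. Therefore
\begin{equation}\label{eq:half}
 D/2\le\int_0^\tau e^{-\eta s}\langle j(d(-s)),r(-s)\rangle\diff s .
\end{equation}
Put $h:=N/(\eta E)$, $s_k:=\min\{kh,\tau\}$ and $\delta:=4\sigma(4\Delta/D)$. For the
integers $k\ge0$ with $kh<\tau$, let $j_k:=j(d(-s_k))$. By~\eqref{eq:j},
$|j(d(-s))-j_k|_*\le\delta$ on $[s_k,s_{k+1}]$. Replacing $j(d(-s))$ by $j_k$ on each of
these intervals changes the integral in~\eqref{eq:half} by at most $\delta E$. The function
\[
 W(s):=\int_s^\infty e^{-\eta s'}r(-s')\diff s'=e^{-\eta s}(G_\eta r)(-s)
\]
satisfies $|W(s)|\le Ne^{-\eta s}$. Summation by parts bounds the modified integral:
\[
 \sum_k\langle j_k,W(s_k)-W(s_{k+1})\rangle\le2N+\delta N\sum_{k\ge1}e^{-\eta kh}
 \le2N+\frac{\delta N}{\eta h}=2N+\delta E .
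\]
Hence $D\le4N+16E\sigma(4\Delta/D)$. Let $s^*:=\rho^{-1}(\Delta/E)$. If
$4\Delta/D\le s^*$, the claim follows from $\sigma(s^*)=\Psi(\Delta/E)$. Otherwise
$D<4\Delta/s^*=4E\Psi(\Delta/E)$.
\end{proof}

The second part is the main step. It limits how fast a forced periodic trajectory can
move, no matter how large the Jacobian is.

\begin{Theorem}\label{thm:reg}
Let $\Omega$ be closed and convex, suppose that {\rm(N)} holds, and let $\alpha\in(0,1)$.
Let $F$ be a $C^1$ vector field on a neighborhood of $\Omega$ that leaves $\Omega$ forward
invariant and satisfies $\mu(DF)\le0$ on $\Omega$. If $x:\R\to\Omega$ is a periodic $C^1$
curve with $|\dot x-F(x)|\le b$, then
\begin{equation}\label{eq:reg}
 |x(t)-x(s)|\le K_\alpha\,(b|t-s|)^\alpha(\osc x)^{1-\alpha}\qquad\text{for all }t,s,
\end{equation}
where $K_\alpha\ge1$ depends only on the norm and on $\alpha$. In particular, if $x$ has
period $T$ then
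\begin{equation}\label{eq:ripple}
 \osc x\le K_{1/2}^2\,bT .
\end{equation}
\end{Theorem}

We argue by rescaling and contradiction, as in Simon's proof of the Schauder
estimates~\cite{Simon}. Step~2 is related to the construction of functionals along
non-expansive orbits in~\cite{KN,Ka}. The passage to an affine map in Step~4 follows the
idea in~\cite{Ed,LG09,DS}.

\begin{proof}
Inequality~\eqref{eq:ripple} follows from~\eqref{eq:reg} with $\alpha=1/2$, as the
oscillation is attained at times with $|t-s|\le T$. To prove~\eqref{eq:reg}, assume that
$x$ is not constant. The quotient $|x(t)-x(s)|/|t-s|^\alpha$ attains its maximum, because
it tends to zero uniformly as $|t-s|$ tends to zero or to infinity. The statement is
invariant under translations and positive rescalings of time and space, with $F$, $\Omega$
and $b$ transformed accordingly. So we may assume that
\begin{equation}\label{eq:normal}
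 x(0)=0,\qquad|x(1)|=1,\qquad|x(t)-x(s)|\le|t-s|^\alpha\quad\text{for all }t,s .
\end{equation}
Then $\osc x\ge1$, and it suffices to bound $b$ from below by a positive constant.

Suppose that there are examples $(\Omega_k,F_k,x_k,b_k)$ that satisfy~\eqref{eq:normal}
with $b_k\to0$. For $h\ge0$, let $S^k_h$ be the time-$h$ flow map of $F_k$. It is $C^1$ on
a neighborhood of $\Omega_k$ and satisfies $\|DS^k_h\|\le1$ on $\Omega_k$, so it is
non-expansive there. The argument leading to Theorem~\ref{thm:old}, applied on $[t,t+h]$
with $\eta=0$, gives
\begin{equation}\label{eq:shadow}
 |S^k_h(x_k(t))-x_k(t+h)|\le b_kh .
\end{equation}

\emph{Step 1: a limit curve on which time shifts are isometries.}
Along a subsequence, $x_k$ converges locally uniformly to a curve $x_\infty$ that
satisfies~\eqref{eq:normal}. By~\eqref{eq:shadow}, for each $h\geq0$ the distance
$|x_\infty(t+h)-x_\infty(t)|$ is non-increasing in $t$. Let $\phi(h)$ be its limit as
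$t\to-\infty$. Then $\phi(h)\le h^\alpha$ and $\phi(1)=1$. For a suitable sequence
$t_i\to-\infty$, the curves $x_\infty(t_i+\cdot)-x_\infty(t_i)$ converge locally uniformly
to a curve $y$ with
\[
 y(0)=0,\qquad|y(t)-y(s)|=\phi(|t-s|).
\]
After passing to a diagonal subsequence and translating each example in time and space, we
may assume that $x_k(0)=0$ and $x_k\to y$ locally uniformly. This
preserves~\eqref{eq:shadow}.

\emph{Step 2: the curve $y$ is almost periodic.}
We first show that it is bounded. Suppose not. For $\eps>0$, let $H=H(\eps)$ maximize
$\phi(h)-\eps h$ over $h\ge0$. A maximizer exists since $\phi$ is continuous and
$\alpha<1$. As $\eps\to0$ we have $\phi(H)\to\infty$, and hence $H\to\infty$. Along a
sequence $\eps\to0$, the unit vectors $y(H)/\phi(H)$ converge to some $v$. Fix $t,s\in\R$
and let $z:=y(t+H)-y(t)$. Since $|z-y(H)|\le2\phi(|t|)$, also $z/\phi(H)\to v$, and so
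$j(z)\to j(v)$. Once $H+t-s\ge0$,
\[
 \langle j(z),y(t)-y(s)\rangle\le|y(t+H)-y(s)|-|z|=\phi(H+t-s)-\phi(H)\le\eps(t-s).
\]
In the limit, $\langle j(v),y(t)-y(s)\rangle\le0$ for all $t,s$. Thus
$\langle j(v),y(t)\rangle\equiv0$, which yields $\langle j(v),v\rangle=0$. This is
impossible, so $y$ is bounded.

Since $\|y(\cdot+h)-y(\cdot+h')\|_\infty=|y(h)-y(h')|$, the translates of $y$ form a
precompact set in the uniform norm. By Bochner's criterion, $y$ is almost periodic. It is
not constant, as $\phi(1)=1$. Recall that a non-constant almost periodic function $\xi$ has
a non-zero Fourier coefficient $c=\M(\xi(t)e^{-\iu\beta t})$ at some real frequency
$\beta\ne0$. In each of the two cases in~(N), we use such a coefficient to find a real
matrix $B$ with $\|B\|\le1$ and eigenvalue $e^{\iu}$ or $e^{-\iu}$. This contradicts
non-resonance.

\emph{Step 3: the case $\Omega_k=\R^n$.}
The function $\frac12|z|^2$ is convex and $C^1$. Let $P(z)$ be its gradient. The function
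$z\mapsto\M(\frac12|y-z|^2)$ has a minimizer, and in this step we move the origin to it.
Then $\xi(t):=P(y(t))$ is almost periodic with $\M\xi=0$. It is not identically zero, so it
has a Fourier coefficient $c\ne0$ at some $\beta\neq0$. Fix $h:=1/|\beta|$. Along a
subsequence, $S^k_h$ converges locally uniformly to a non-expansive map $g:\R^n\to\R^n$,
and $g(y(t))=y(t+h)$ by~\eqref{eq:shadow}. As $z\to0$ we have, uniformly in $t$,
\begin{align*}
 \tfrac12|y(t+h)|^2-\langle\xi(t+h),g(z)\rangle&\le\tfrac12|y(t+h)-g(z)|^2\\
 &\le\tfrac12|y(t)-z|^2\le\tfrac12|y(t)|^2-\langle\xi(t),z\rangle+o(|z|).
\end{align*}
In other words, the function
\[
 Q(t,z):=\tfrac12|y(t+h)|^2-\tfrac12|y(t)|^2+\langle\xi(t),z\rangle-\langle\xi(t+h),g(z)\rangle
\]
is bounded above by $o(|z|)$, and $Q(t,0)\le0$. Its time average is zero for every $z$,
because $\M\xi=0$. Hence $\M|Q(\cdot,z)|$ is twice the average of the positive part of
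$Q(\cdot,z)$, so it is $o(|z|)$ and vanishes at $z=0$. Taking the Fourier coefficient of
$Q(\cdot,z)-Q(\cdot,0)$ at $\beta$ gives
\[
 c^\top(g(z)-g(0))=e^{-\iu\beta h}c^\top z+o(|z|).
\]
Along a sequence $\eps\to0$, the maps $z\mapsto(g(\eps z)-g(0))/\eps$ converge to a
non-expansive map $g_0$ with $c^\top g_0(z)=e^{-\iu\beta h}c^\top z$ for all $z$. By
Rademacher's theorem, $g_0$ is differentiable at some point. Its derivative $B$ there
satisfies $\|B\|\le1$ and $c^\top B=e^{-\iu\beta h}c^\top$, as required.

\emph{Step 4: the strictly convex case.}
Here we keep $x_k(0)=y(0)=0$. Call an almost periodic curve $z$ a \emph{limit orbit} if for
every $t$ there are points $p_k\in\Omega_k$ with $p_k\to z(t)$ and $S^k_h(p_k)\to z(t+h)$ for
all $h\ge0$. By non-expansiveness, the latter then holds for every sequence
$p_k\in\Omega_k$ that tends to $z(t)$. By~\eqref{eq:shadow}, all time translates of $y$ are
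limit orbits.

Let $z_1,z_2$ be limit orbits. The distance $|z_1(t)-z_2(t)|$ is non-increasing and almost
periodic, so it is a constant $a$. Let $z:=(1-\theta)z_1+\theta z_2$ with $\theta\in[0,1]$.
By convexity of $\Omega_k$ there are $p_k\in\Omega_k$ with $p_k\to z(t)$. The sequence
$S^k_h(p_k)$ is bounded, and each of its limit points lies within $\theta a$ of $z_1(t+h)$
and within $(1-\theta)a$ of $z_2(t+h)$. By strict convexity, the only such point is
$z(t+h)$. So convex combinations of limit orbits are limit orbits.

Let $c\ne0$ be a Fourier coefficient of $y$ at some $\beta\ne0$, and fix $h:=1/|\beta|$. We
have shown that $g(p):=\lim_kS^k_h(p_k)$, where $\Omega_k\ni p_k\to p$, is a well-defined
affine map on the convex hull of $y(\R)$, with $g(y(t))=y(t+h)$. It remains to extend its
linear part to $\R^n$ with norm at most one. Choose a basis $y(t_1),\dots,y(t_m)$ of the
span of $y(\R)$. Let $\chi$ be a smooth probability density with compact support in the open
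simplex $\{\theta\in\R^m:\theta_i>0,\ \sum_i\theta_i<1\}$. On this simplex,
$p_k(\theta):=\sum_i\theta_ix_k(t_i)$ belongs to $\Omega_k$. Hence the matrices
\[
 B_k:=\int DS^k_h(p_k(\theta))\chi(\theta)\diff\theta
\]
satisfy $\|B_k\|\le1$. Integration by parts and bounded convergence give
\[
 B_kx_k(t_i)=-\int S^k_h(p_k(\theta))\,\partial_i\chi(\theta)\diff\theta\ \longrightarrow\ g(y(t_i))-g(0).
\]
Let $B$ be a limit point of $B_k$. The affine maps $g$ and $p\mapsto g(0)+Bp$ agree at
$0,y(t_1),\dots,y(t_m)$, and so $y(t+h)=y(h)+By(t)$ for all $t$. Taking Fourier coefficients
gives $Bc=e^{\iu\beta h}c$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:b}, both $x=\gamma$ and $x=\kappa$ satisfy $|\dot x-\bar f(x)|\le2b$.
Theorem~\ref{thm:old}, applied to the system $\bar f$, gives $|x-e|\le2b/\eta$, so
$\osc x\le4b/\eta$. Applying Theorem~\ref{thm:reg} with $F=\bar f$ to both curves yields
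\[
 |d(t)-d(s)|\le8K_\alpha\frac b\eta(\eta|t-s|)^\alpha .
\]
Let $\eps:=\frac b{\eta E}(N/E)^\alpha$. Then Lemma~\ref{lem:cancel} applies with
$\Delta=8K_\alpha E\eps$. Since $N/E\le\min\{1,\eps\}$, \eqref{eq:psi} gives
$N/E\le2\Psi(\eps)$ and $\Psi(\Delta/E)\le8K_\alpha\Psi(\eps)$. Therefore
$\|d\|_\infty\le(8+128K_\alpha)E\Psi(\eps)$. Together with Theorem~\ref{thm:old}, this
proves~\eqref{eq:main}. The last assertion is the case $E=b/\eta$.
\end{proof}

The next two examples show that neither smoothness nor non-resonance can be dropped, and
that $\Psi$ is the right function. Both have the form
\begin{equation}\label{eq:add}
 \dot x=F(x)+v\cos(\omega t),\qquad F(0)=0,\quad|v|\le1,\quad\mu(DF)\le-\eta\ \text{ on }\R^n .
\end{equation}
The ball of radius $1/\eta$ is invariant, so they also belong to the setting of~\cite{MC}.

\begin{Example}[Rectification]\label{ex:rect}
Consider any norm. Let $\omega\ge\eta$ and $0<m\le\omega$, and put $\ell:=m/3$,
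$\lambda:=\ell+\eta$ and $s:=\rho^{-1}(\eta/\ell)$. Choose unit vectors $p,v$ that attain the
maximum in the definition of $\rho(s)$. The function
$\psi(a):=\frac12(|p+av|+|p-av|)-1$ is even and convex, with $\psi(0)=0$ and
$\psi(s)=\eta/\ell$. Consider
\begin{equation}\label{eq:rect}
 \dot x=-\lambda x+\ell|x|\,p+v\cos(\omega t).
\end{equation}
Since $\ell<\lambda$, the contraction mapping theorem gives a periodic solution
$\gamma=w+\zeta p$, where
\[
 \zeta=\ell G_\lambda|\gamma|,\qquad w(t)=Wv\cos(\omega t-\varphi),\qquad W=(\lambda^2+\omega^2)^{-1/2},
\]
and $\varphi$ is a phase. Let $Z:=\|\gamma\|_\infty>0$. Then $0\le\zeta\le Z$, so
$|\gamma|-\zeta\ge|Zp+w|-Z$ by the triangle inequality. We now use
$\lambda\M\zeta=\ell\M|\gamma|$, the symmetry $w(t+\pi/\omega)=-w(t)$, and Jensen's
inequality:
\[
 \eta Z\ge\eta\M\zeta=\ell\M(|\gamma|-\zeta)\ge\ell Z\,\M\psi(|w|/Z)\ge\ell Z\,\psi\Big(\frac{2W}{\pi Z}\Big).
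\]
Since $\psi(a)>\eta/\ell$ for $a>s$, it follows that $Z\ge2W/(\pi s)$. Moreover,
$\lambda\le4\omega/3$ gives $W\ge3/(5\omega)$, and concavity gives
$s\le3\rho^{-1}(\eta/m)$. Thus $Z\ge 2/(5\pi\omega\rho^{-1}(\eta/m))$.

To obtain a smooth vector field, replace $|x|$ in~\eqref{eq:rect} by a mollification of the
norm minus its value at the origin. This function is $1$-Lipschitz and is as close to the
norm as we wish, uniformly on $\R^n$. By Theorem~\ref{thm:old}, the periodic trajectory
changes arbitrarily little. Since $2/(5\pi)>1/8$, we get a system~\eqref{eq:add} with
$\|DF\|\le\eta+2m/3$ and
\begin{equation}\label{eq:lower}
 \|\gamma\|_\infty\ge\frac1{8\omega\rho^{-1}(\eta/m)}=\frac{m}{8\eta\omega}\Psi(\eta/m).
\end{equation}
\end{Example}

\begin{Example}[Resonance]\label{ex:res}
Suppose that the norm is resonant, and let $\omega>0$. By taking powers, we find matrices $B$
with $\|B\|\le1$ and $Bc=e^{\iu\theta}c$, where $c\ne0$ and $\theta>0$ is arbitrarily small.
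The matrix $A:=\frac\omega{\sin\theta}(B-I)-\eta I$ satisfies $\mu(A)\le-\eta$ and
$Ac=(\iu\omega-\eta')c$, with $\eta':=\eta+\omega\tan(\theta/2)$. Scale $c$ so that
$u(t):=\operatorname{Re}(ce^{\iu\omega t})$ has $\|u\|_\infty=1$. The periodic solution of
$\dot x=Ax+u$ is $u/\eta'$. Now $u=v_1\cos(\omega t)+v_2\sin(\omega t)$ with
$|v_1|,|v_2|\le1$. By linearity and time invariance, \eqref{eq:add} with $F(x)=Ax$ and $v$
equal to one of $v_1,v_2$ has $\|\gamma\|_\infty\ge1/(2\eta')$. This lower bound tends to
$1/(2\eta)$ as $\theta\to0$.
\end{Example}

For $\nu\in(0,1]$, let $\Phi(\nu)$ be the supremum of $\eta\|\gamma-\kappa\|_\infty/b$ over all
systems with $\Omega=\R^n$, all curves $\kappa$ and all $b$ such that~\eqref{eq:b} holds and
$\eta\|G_\eta r\|_\infty\le\nu b$. Theorem~\ref{thm:old} gives $\Phi\le1$.

\begin{Corollary}\label{cor:iff}
If the norm is resonant then $\Phi(\nu)\ge1/2$ for all $\nu$. If it is non-resonant then, for
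every $\alpha\in(0,1)$,
\[
 \tfrac18\Psi(\nu)\le\Phi(\nu)\le C\,\Psi(\nu^\alpha)\le C\nu^{\alpha-1}\Psi(\nu),
\]
where $C$ depends only on the norm and on $\alpha$. In particular, $\Phi(0+)=0$ if and only if
the norm is smooth and non-resonant.
\end{Corollary}

\begin{proof}
In~\eqref{eq:add} take $\kappa\equiv0$, $b=1$ and $\omega=\eta/\nu$. Then
$\eta\|G_\eta r\|_\infty\le\nu$, and the lower bounds follow from Example~\ref{ex:res} and
from~\eqref{eq:lower} with $m=\omega$. For a smooth norm, the upper bound is
Theorem~\ref{thm:main}. For a non-smooth norm it follows from $\Phi\le1$ and $\Psi(0+)>0$. The
last inequality follows from~\eqref{eq:psi}.
\end{proof}

\subsection{Bounds that use the size of the Jacobian}

Corollary~\ref{cor:iff} shows that for the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms some
further information on the system is necessary. A bound on the Jacobian suffices. The argument
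is elementary, and is a form of the loop transformation of input-output
theory~\cite{Zames}.

\begin{Theorem}\label{thm:filter}
Consider any norm. Suppose that $\|J(t,x)+\lambda I\|\le\ell$ on $\R\times\Omega$, where
$\lambda>0$, and let $w:=G_\lambda r$. Then
\begin{equation}\label{eq:filter}
 |\gamma(t)-\kappa(t)|\le|w(t)|+\ell\,(G_\eta|w|)(t)\qquad\text{for all }t,
\end{equation}
and
\begin{equation}\label{eq:two}
 \frac\lambda{\lambda+\ell}\|w\|_\infty\le\|\gamma-\kappa\|_\infty\le\frac{\eta+\ell}\eta\|w\|_\infty .
\end{equation}
If $\ell=\lambda-\eta$, then the right-hand side of~\eqref{eq:filter} is at most
$(G_\eta|r|)(t)$ for every $t$.
\end{Theorem}

For the $\ell_1$ and $\ell_\infty$ norms, with or without diagonal weights, the column and row
sum formulas give $\|J+\lambda I\|=\lambda+\mu(J)$ as soon as $\lambda\ge-J_{ii}$ for all $i$
(this identity is also used in~\cite{JDPB}). So for these norms and a compact $\Omega$ one can
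always take $\ell=\lambda-\eta$, and~\eqref{eq:filter} then implies Theorem~\ref{thm:old}.

\begin{proof}
By~\eqref{eq:err}, the periodic function $z:=d-w$ satisfies
\[
 \dot z=Mz+(M+\lambda I)w=-\lambda z+(M+\lambda I)d,
\]
and $\|M+\lambda I\|\le\ell$. The first form gives $|z|\le\ell G_\eta|w|$, which
proves~\eqref{eq:filter} and the upper bound in~\eqref{eq:two}. The second gives
$\|z\|_\infty\le(\ell/\lambda)\|d\|_\infty$, which proves the lower bound. The last claim follows
from $|w|\le G_\lambda|r|$ and the identity
$G_\lambda+(\lambda-\eta)G_\eta G_\lambda=G_\eta$.
\end{proof}

\begin{Example}
The bound~\eqref{eq:filter} with $\ell=\lambda-\eta\geq0$ is tight for every residual once one
state variable is added. Given a continuous periodic $r:\R\to\R^n$, equip $\R^n\times\R$ with the
norm $|x|+|\zeta|$ and consider
\[
 \dot x=-\lambda x+r(t),\qquad\dot\zeta=-\eta\zeta+\ell|x| .
\]
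The curve $\kappa\equiv0$ has residual $(r,0)$, and the periodic trajectory is
$(w,\ell G_\eta|w|)$. So equality holds in~\eqref{eq:filter} at all times. Mollifying $|x|$ as in
Example~\ref{ex:rect} gives systems that satisfy the hypotheses of Theorem~\ref{thm:filter} and
approach equality uniformly.
\end{Example}

\section{Two Approximating Systems}\label{sec:approx}

\subsection{Averaging the vector field}

Take $\kappa\equiv e$, the equilibrium of $\bar f$. The residual $r(t)=f(t,e)$ then has zero mean,
and the loss in the exponent in Theorem~\ref{thm:main} can be avoided.

\begin{Corollary}\label{cor:av}
Suppose that {\rm(N)} holds and that $|f-\bar f|\le b$ on $\R\times\Omega$. Then
\[
 \|\gamma-e\|_\infty\le C\,\frac b\eta\,\Psi(\eta T),
\]
where $C$ depends only on the norm.
\end{Corollary}

\begin{proof}
Note that $|r|\le b$. If $\eta T\ge1$, then $\Psi(\eta T)\ge1/2$ and Theorem~\ref{thm:old}
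suffices. Let $\eta T<1$. The integral of $r$ over any interval has norm at most $bT$, so
integration by parts gives $\|G_\eta r\|_\infty\le bT$. By~\eqref{eq:ripple},
Lemma~\ref{lem:cancel} applies with $N=bT$, $E=b/\eta$ and $\Delta=K_{1/2}^2bT$.
By~\eqref{eq:psi}, the claim holds with $C=8+16K_{1/2}^2$.
\end{proof}

For the $\ell_1$ norm we use Theorem~\ref{thm:filter} instead.

\begin{Example}\label{ex:rfm}
The ribosome flow model in~\cite[Example~4]{MC}, with an arbitrary frequency $\omega$, is
\[
 \dot x_1=(4+\sin(\omega t))(1-x_1)-\tfrac12x_1(1-x_2),\qquad\dot x_2=\tfrac12x_1(1-x_2)-4x_2 .
\]
It is contractive on $\Omega=[0,1]^2$ in the $\ell_1$ norm with $\eta=3$. The diagonal entries of
$J$ are at least $-11/2$, so we take $\lambda=11/2$ and $\ell=5/2$. The residual of
$\kappa\equiv e$ is $((1-e_1)\sin(\omega t),0)^\top$, and~\eqref{eq:two} becomes
\[
 \frac{11}{16}\,\frac{1-e_1}{\sqrt{\lambda^2+\omega^2}}\le\max_t|\gamma(t)-e|_1\le
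 \frac{11}6\,\frac{1-e_1}{\sqrt{\lambda^2+\omega^2}} .
\]
This determines the error within a factor $8/3$ at all frequencies. The bound in
Theorem~\ref{thm:old} has time average $2(1-e_1)/(3\pi)$ for every $\omega$.
\end{Example}

\subsection{Linearization}

When the input multiplies the state, the residual of an LTI approximation also oscillates, and
filtering it can gain a power of $\omega$.

\begin{Example}
In Example~\ref{ex:rfm}, let $\kappa=e+z$ be the periodic response of the linearization at $e$, as
in~\cite[Example~5]{MC}. As $\omega\to\infty$, we have
$z(t)=-\omega^{-1}\cos(\omega t)(1-e_1,0)^\top+O(\omega^{-2})$, so $\kappa$ lies in $\Omega$ for
large $\omega$. The residual is
\[
 r=\begin{bmatrix}\frac12z_1z_2-z_1\sin(\omega t)\\-\frac12z_1z_2\end{bmatrix}
 =\frac{1-e_1}{2\omega}\begin{bmatrix}\sin(2\omega t)\\0\end{bmatrix}+O(\omega^{-2}).
\]
The bound in Theorem~\ref{thm:old} is therefore of order $1/\omega$, which is the size of $z$
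itself. In contrast, $G_\lambda r=O(\omega^{-2})$, so Theorem~\ref{thm:filter} gives
$\|\gamma-\kappa\|_\infty=O(\omega^{-2})$.
\end{Example}

\section{Contractive Systems as Uniform Low-Pass Filters}\label{sec:lpf}

For a fixed system~\eqref{eq:add}, \cite[Theorem~5]{MC} implies that
$\|\gamma\|_\infty=O(1/\omega)$ as $\omega\to\infty$. It does not say how much attenuation is
guaranteed at a given frequency. For $L\in[3\eta,\infty]$, let $\Gamma(\eta,\omega,L)$ be the
supremum of $\|\gamma\|_\infty$ over all systems~\eqref{eq:add} with $F\in C^1$ and $\|DF\|\le L$ on
$\R^n$. The case $L=\infty$ imposes no bound on the Jacobian.

\begin{Theorem}\label{thm:lpf}
Let $\omega\ge\eta$, $L\in[3\eta,\infty]$ and $m:=\min\{\omega,L\}$. If the norm is non-resonant, or
if $\omega\ge2\pi L$, then
\begin{equation}\label{eq:lpf}
 \frac1{8\,\omega\,\rho^{-1}(\eta/m)}\le\Gamma(\eta,\omega,L)\le\frac C{\omega\,\rho^{-1}(\eta/m)},
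\end{equation}
where $C$ depends only on the norm. If the norm is resonant, then
$1/(2\eta)\le\Gamma(\eta,\omega,\infty)\le1/\eta$.
\end{Theorem}

\begin{proof}
The last assertion follows from Example~\ref{ex:res} and Theorem~\ref{thm:old}. The lower bound
in~\eqref{eq:lpf} is~\eqref{eq:lower}, since $\eta+2m/3\le L$. For the upper bound, recall that
$1/(\omega\rho^{-1}(\eta/m))=\frac m{\eta\omega}\Psi(\eta/m)$.

Suppose first that the norm is not smooth, and take $\kappa\equiv0$. Theorem~\ref{thm:old} gives
$\|\gamma\|_\infty\le1/\eta$. Theorem~\ref{thm:filter} with $\lambda=\eta$ and $\ell=L+\eta$ gives
$\|\gamma\|_\infty\le2L/(\eta\omega)$. So $\Gamma\le2m/(\eta\omega)$, which suffices because
$\Psi(0+)>0$.

Now let the norm be smooth. If $\omega\le L$, then the norm is non-resonant by assumption, and the
claim follows from Corollary~\ref{cor:av} with $T=2\pi/\omega$ and from~\eqref{eq:psi}.

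It remains to treat $m=L<\omega$. Let $\Delta:=\osc\gamma$. We may assume that $v\neq0$, so
$\Delta>0$. Averaging~\eqref{eq:add} gives $\M F(\gamma)=0$, and hence $|F(\gamma(t))|\le L\Delta$
for all $t$. If the norm is non-resonant, then $\Delta\le K_{1/2}^2T$ by~\eqref{eq:ripple}. If
instead $LT\le1$, then $2\Delta\le\int_0^T|\dot\gamma|\diff t\le T+LT\Delta$, so $\Delta\le T$. In
both cases $\omega\Delta$ is bounded by a constant that depends only on the norm.

Let $R:=\min_t|\gamma(t)|=|\gamma(t_0)|$. If $R>0$, then
$\langle j(\gamma),F(\gamma)\rangle\le-\eta|\gamma|\le-\eta R$ at all times, and~\eqref{eq:j} gives
\[
 0=\M\langle j(\gamma(t_0)),F(\gamma)\rangle\le-\eta R+4\sigma(2\Delta/R)L\Delta
 =R\big(2L\rho(2\Delta/R)-\eta\big).
\]
Thus $R\le2\Delta/\rho^{-1}(\eta/(2L))\le4\Delta/\rho^{-1}(\eta/L)$, and this also holds if $R=0$.
Since $\rho^{-1}(\eta/L)\le2$, we conclude that
$\|\gamma\|_\infty\le R+\Delta\le6\Delta/\rho^{-1}(\eta/L)$.
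\end{proof}

\begin{Example}
For the $\ell_p$ norms, $\omega\ge\eta$ and $L\geq3\eta$, Theorem~\ref{thm:lpf} gives the following
values of $\Gamma$, up to factors that depend only on $n$ and $p$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
 &L=\infty&\omega\ge2\pi L\\\hline
 p=1,\infty&\eta^{-1}&\omega^{-1}(L/\eta)\\
 1<p<2&\eta^{-1}(\eta/\omega)^{1-1/p}&\omega^{-1}(L/\eta)^{1/p}\\
 p=2&\eta^{-1}&\omega^{-1}(L/\eta)^{1/2}\\
 2<p<\infty&\eta^{-1}(\eta/\omega)^{1/2}&\omega^{-1}(L/\eta)^{1/2}
\end{array}
\]
Theorem~\ref{thm:old} gives a bound of order $\eta^{-1}$ in every entry. For instance, the gains of
all globally $\ell_4$-contractive systems with a given rate and dimension lie below a single curve
that falls by $10$~dB per decade, and no steeper curve has this property.
\end{Example}

\section{Discussion}

The bound~\eqref{eq:old} looks the same in every norm, but the room for improving it depends
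strongly on the norm. Under condition~(N), a small integrated residual forces a small error,
uniformly over all systems with a given contraction rate and amplitude. If the norm has a corner or
is resonant, then a stiff system can turn a rapidly oscillating residual into a large error. In that
case Theorem~\ref{thm:filter} recovers the cancellation from a bound on the Jacobian.

Three questions remain open. First, the constant $K_\alpha$ comes from a compactness argument, so the
constants in Theorems~\ref{thm:main} and~\ref{thm:lpf} are not explicit. It would be useful to know
how they grow with $n$ for the $\ell_p$ norms. Second, we do not know whether Theorem~\ref{thm:main}
holds with $\alpha=1$. This would close the gap in Corollary~\ref{cor:iff}. Third, for smooth norms
that are not strictly convex we assumed $\Omega=\R^n$, because Step~3 uses the flow near a point that
need not lie in $\Omega$. We do not know whether this assumption is necessary.

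\end{document}
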